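# Fully Dynamic $k$-Center Clustering with Outliers Without Looking at Most Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $(k,z)$-center problem, all but $z$ points of a set in a metric space must be covered by $k$ balls of minimum radius. Biabani, Hennes, La Gordt Dillie, Monemizadeh and Schmidt [8] maintain a $(4+\epsilon)$-approximation with $(1+\epsilon)z$ outliers against an adaptive adversary. Their update time is $\tilde O(k^6)$, which does not grow with $z$.

We ask whether the cost of an update can *decrease* with $z$, and we determine the rate. The same guarantee can be maintained with $\tilde O(k^2/(k+z))$ distance evaluations per update, and this is optimal for any approximation ratio. For $z\gg k$, most points never take part in a distance evaluation. The local computation for ratio $4+\epsilon$ is exponential in $k$. It becomes polynomial for ratio $8+\epsilon$, and for ratio $14+\epsilon$ the entire amortized update time is $O(1)+\tilde O(k^2/(z+1))$. These savings depend on the convention of [8] that a deleted point may remain a center. Without it, we show that $\Omega(k)$ evaluations per update are necessary for every $z$.

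## 1 Introduction

Clustering is often applied to objects whose distances are expensive to compute, such as sequences, images or graphs. The number of distance evaluations is then the main cost of an algorithm. Such data also tends to be noisy and to change over time.

The $k$-center problem asks for $k$ balls of minimum common radius that cover a point set. One erroneous point can change the optimum arbitrarily, so Charikar et al. [12] introduced the variant in which $z$ points may stay uncovered. In the fully dynamic model, a solution must be kept up to date while points are inserted and deleted.

For general metric spaces, Chan et al. [11] showed that a constant approximation with exactly $z$ outliers needs update time $\Omega(z)$. With $(1+\epsilon)z$ outliers, they obtained ratio $14+\epsilon$ in amortized time $\tilde O(k^2)$. Biabani et al. [8] improved the ratio to $4+\epsilon$, against an adaptive adversary, in amortized time $O(\epsilon^{-3}k^6\log k\log\Delta)$, where $\Delta$ is the spread. Their algorithm keeps using a center after that point is deleted. If centers must be current points, they obtain ratio $6+\epsilon$ in the same time.

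Both works use the slack of $\epsilon z$ outliers to make the update time independent of $z$, and both still compare each new point with the centers. Yet when $\epsilon z$ is large, no single point matters. *How many distances does a dynamic algorithm really need?*

For a fixed input, one would keep each point with probability $\tilde O(k/z)$ and cluster the sample. An adaptive adversary creates two obstacles. First, the reported centers leak information about the sample, so the adversary can delete sampled points and keep the others. Second, it can insert a point that is close to the sampled members of a cluster and far from the remaining members. A union bound over possible centers does not exclude this, because the metric space may be infinite.

### 1.1 Our contribution

We overcome both obstacles without losing anything in the ratio of [8]. Throughout, $T$ bounds the number of updates, $\delta$ is the failure probability, and $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(kT\Delta/\delta)$.

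**Theorem 1.1.** *Let $k\ge1$, $z\ge0$ and $\epsilon,\delta\in(0,1/2]$. For each $\alpha\in\{4,8,14\}$, a randomized fully dynamic algorithm for general metric spaces maintains a radius $\rho$ and a set $C$ of at most $k$ previously inserted points with the following guarantee against an adaptive adversary. With probability at least $1-\delta$, after every update, $\rho\le(\alpha+\epsilon)r_{\mathrm{OPT}}$ and all but at most $(1+\epsilon)z$ current points lie within distance $\rho$ of $C$. The expected amortized number of distance evaluations is*
$$\tilde O\!\left(\frac{k^2}{k+z}\right).$$
*The expected amortized update time is as follows.*

| Ratio | Update time |
|---|---|
| $4+\epsilon$ | $O(1)+(\tilde O(k))^{k+2}/(z+1)$ |
| $8+\epsilon$ | $O(1)+\tilde O(k^{O(1)}/(z+1))$ |
| $14+\epsilon$ | $O(1)+\tilde O(k^2/(z+1))$ |

For ratio $4+\epsilon$, the number of evaluations thus drops from $\tilde O(k^6)$ to $\tilde O(k)$ for every $z$, and below one when $z\gg k^2$. In the latter regime, a constant approximation can be maintained in constant amortized time.

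The next theorem shows that the number of evaluations is optimal, and that deleted centers are essential.

**Theorem 1.2.** *Let $k\ge2$, $z\ge0$ and $\kappa\ge1$. Suppose that, with probability at least $2/3$, every output of an algorithm covers all but $2z$ current points within distance $\kappa r_{\mathrm{OPT}}$.*

1. *For every $n\ge4000(k+z)$, some sequence of $n$ insertions forces $\Omega(nk^2/(k+z))$ distance evaluations in expectation.*
2. *If centers must be current points, then for every $n\ge100k(k+z)$, an adaptive adversary forces $\Omega(nk)$ evaluations in expectation with at most $2n$ updates.*

Part 1 extends a bound of Grunau and Rozhoň [19] to all $k\ge2$ and $z\ge0$, using their instance. Part 2 separates the two versions of the problem considered in [8].

The algorithm rests on two ideas. Against adaptive deletions, we build a counter that estimates exponentially many ranges from one small sample (Section 2.2). Against adaptive insertions, we group points into batches by age and credit a center only with points in its own or a newer batch (Section 2.4). We show that this restriction still allows ratio 4.

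There are three caveats. We report centers and a radius, whereas [8] stores the clusters explicitly. Classifying a given point therefore costs up to $k$ further evaluations. Our bounds contain factors of $\log T$, which the bound of [8] does not. Finally, we leave open whether ratio $4+\epsilon$ is possible with both the optimal number of evaluations and polynomial local computation.

### 1.2 Further related work

Without outliers, Bateni et al. [3] maintain a $(2+\epsilon)$-approximation in time $\tilde O(k)$ against an oblivious adversary, and they prove an $\Omega(k)$ lower bound. Against adaptive adversaries, Banihashem et al. [1] treat high-dimensional Euclidean inputs. Grilnberger and Skarlatos [17] obtain a constant ratio in general metrics with worst-case time $\tilde O(k)$.

Uniform sampling for $k$-center with outliers appears in [13]. The closest work to ours is the static result of Grunau and Rozhoň [19]. They approximate $k$-means within a constant factor, with $O(z)$ outliers, in time $\tilde O(nk\min\{1,k/z\})$. They also prove an $\Omega(nk^2/z)$ query bound, valid for $k$-center too, when $k$ is large enough and $z=\Omega(k\log k)$.

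Ben-Eliezer and Yogev [5] analyze sampling under adaptive insertions. Cohen et al. [14] handle adaptive deletions for a single statistic in small space, with error relative to its largest past value. We need errors relative to the current values of many counts. Our counter follows the use of differential privacy against adaptive adversaries [21, 4, 15]. It checks one sample against another, as in the reusable holdout [16], and it retires the items of a test that fires, as in [22]. We arrange such tests in levels and prove that the levels shrink geometrically.

We also use the logarithmic method [6], successive sampling [23, 7], and static techniques from [12, 9, 10].

### 1.3 Preliminaries

**Definition 1.3** ($(k,z)$-center clustering). For a finite set $P$ in a metric space $(M,d)$, let $r_{\mathrm{OPT}}$ be the infimum of all $r$ such that $k$ balls of radius $r$ with centers in $M$ cover all but at most $z$ points of $P$.

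Call $r$ *feasible* for $(P,z)$ if all but at most $z$ points of $P$ can be split into $k$ possibly empty sets of diameter at most $2r$. These sets are the *clusters*, and their members are the *inliers*.

As in [8], we know bounds $d_{\min}$ and $d_{\max}$ on the nonzero distances between inserted points, and $\Delta=d_{\max}/d_{\min}$. Set $\eta=\epsilon/50$ and
$$\mathcal R=\{0\}\cup\{(1+\eta)^i d_{\min}/2:\ 0\le i\le\lceil\log_{1+\eta}\Delta\rceil\}.$$
The least feasible radius is at most $r_{\mathrm{OPT}}$ and lies in $\{0\}\cup[d_{\min}/2,d_{\max}/2]$. Hence $\mathcal R$ contains a feasible radius of at most $(1+\eta)r_{\mathrm{OPT}}$.

**Fully dynamic model.** The metric is fixed and the point set starts empty. Each insertion creates a new *item*, which is *live* until it is deleted. A deletion names an item by its insertion number. We write $P^t$ for the live items after $t$ updates. The algorithm knows $T$, and we may assume $k,z\le T$. It accesses the metric only by evaluating distances between items, live or not. The adversary knows the metric, the algorithm and all past outputs, but it does not see the algorithm's random bits or internal operations. Arithmetic and random sampling take unit time.

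## 2 Algorithm

**Blocks.** We cut the updates into *blocks* of $\beta=\lfloor\eta z\rfloor+1$ updates and change the output only at the end of a block. Put $z'=z+\beta-1\le(1+\eta)z$.

**Batches.** After $b$ blocks, we split the blocks into intervals whose lengths are the powers of two in the binary expansion of $b$, longest first. The items inserted during one interval, live or not, form a *batch*. Empty batches are ignored.

At most $J=\lfloor\log_2T\rfloor+1$ batches exist at once, and each item belongs to at most $J$ batches over time. Each block creates at most one batch, which replaces a suffix of the list. Thus, while a batch exists, all older batches continue to exist.

### 2.1 Data structure and invariants

We use the parameters
$$\xi=\frac{\delta}{T|\mathcal R|(3J+11)},\qquad \lambda=\ln\frac T\xi,\qquad \theta=\frac{\eta z}{J},\qquad m=J\big((J+3)\lceil4k\lambda/\eta\rceil+1\big).$$
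Note that $m=\tilde O(k)$.

A *counter* is created for a set $U$ of items, a fixed family $\mathcal Q$ of subsets of $U$ called *ranges*, and an error $s\ge0$. Let $D\subseteq U$ denote the live items. For $R\in\mathcal Q$, a call $\mathrm{Count}(R)$ returns an integer $\hat n\ge0$. The answer is *accurate* if
$$\big|\hat n-|R\cap D|\big|\le\eta|R\cap D|+s. \tag{1}$$

For each batch $U$ and each $r\in\mathcal R$, the pair $(U,r)$ stores the following.

① A list $F\subseteq U$ of *pivots*, initially empty, and a number $u$, initially $\infty$. The list grows in *rounds*, and deleted pivots stay in it. The *group* $G_f$ consists of the items of $U$ for which $f$ is the first pivot within distance $2r$. The other items form the *residual* $Z$. The groups and the residual are called *cells*. They are never computed explicitly.

② A *cell counter* with error $\eta z/m$, whose ranges are the cells. It is replaced after every round.

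③ For $\alpha=4$ only, a *coverage counter* with error $\theta$. Its ranges are the sets $\{p\in U:d(p,C)>4r\}$, where $C$ is any set of at most $k$ items inserted before $U$ was created. Here $d(p,\emptyset)=\infty$.

We maintain three invariants.

① **Count invariant:** every answer of every counter is accurate.

② **Sparse invariant:** each live item of $Z$ has at most $\eta u/k$ live items of $Z$ within distance $2r$.

③ **Size invariant:** each pair has at most $J+3$ rounds, and each round adds at most $4k\lambda/\eta$ pivots.

The algorithm halts rather than violate the size invariant. So for each $r$ there are always at most $m$ cells over all current batches.

### 2.2 Counting sub-routine

Let $N=|U|$, and let $K$ bound the number of calls. Set
$$\sigma=\frac\eta{12},\qquad L=\Big\lceil\frac{\ln 2N}{\sigma}\Big\rceil,\qquad B=\ln\frac{24NL}{\xi},\qquad \gamma=\frac{\sigma}{10B},\qquad \tau=\frac1\gamma\ln\frac{24KL|\mathcal Q|}{\gamma\xi}.$$
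If $s<28L\tau$, the counter inspects all of $U$ and counts exactly. Otherwise, let $q=1/\lfloor s/(14L\tau)\rfloor$.

For each level $\ell\in\{1,\dots,L\}$, the counter draws an *answer sample* $A_\ell$ and a *hidden sample* $H_\ell$. Each sample contains each item independently with probability $q$. The items are kept implicitly in disjoint sets $X_1,\dots,X_{L+1}$, starting with $X_1=U$. A deletion changes only $D$, so deleted items stay in the sets $X_\ell$ and $A_\ell$.

**Procedure Count$(R)$.** Set $\hat n=0$. For $\ell=1,\dots,L$, perform the following *test*, and then return $\hat n$.

1. Let $Y=R\cap X_\ell$, $a=|A_\ell\cap Y|$ and $h=|H_\ell\cap Y\cap D|$.
2. Let $\phi=|h-a|-5\sigma a-5\tau$. The test *fires* with probability $e^{\gamma\phi}/(1+e^{\gamma\phi})$.
3. If it fires, remove $Y$ from $X_\ell$ and add $Y\cap D$ to $X_{\ell+1}$. Otherwise, add $a/q$ to $\hat n$.

Answers come from the answer samples, which the adversary may learn. The hidden samples only detect that an answer has gone stale. When this happens, the live items concerned move to a level where their samples are still unused.

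### 2.3 Insertion and deletion

An insertion appends an item to an array. A deletion flags the item and notifies the counters that sampled it. Neither operation evaluates a distance.

At the end of a block, we update the batches and run the following on every pair.

**Procedure Refine$(U,r)$.**

1. Obtain $\hat n=\mathrm{Count}(Z)$ from the cell counter. If $\hat n\le2\theta$ or $\hat n>u/2$, stop.
2. Start a round. Set $u=\hat n$, and sample each item of $U$ independently with probability $\min\{1,k\lambda/(\eta u)\}$. Append to $F$ all sampled items that are live and lie in $Z$.
3. Create a new cell counter for the new cells, and return to Step 1.

### 2.4 Clustering sub-routine

Fix $r$ and put $W=(1+14\eta)z'$. The sub-routine either returns at most $k$ of the pivots for $r$, or fails.

**Ratio 4.** For a set $C$ of pivots, let $C_U$ consist of its members in $U$ or in older batches. Define
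$$R_U(C)=\{p\in U:d(p,C_U)>4r\}.$$
This is a range of the coverage counter of $(U,r)$. Indeed, every member of $C_U$ was inserted before $U$ was created, even if it became a pivot later. We try all sets $C$ of at most $k$ pivots, and return the first one with
$$\sum_U\mathrm{Count}(R_U(C))\le W.$$

**Ratios 8 and 14.** We call Count once on each cell. Each pivot $f$ receives the answer for $G_f$ as its weight. Let $W'$ be $W$ minus the sum of the answers for the residuals. We join two pivots by an edge if their distance is at most $6r$.

Let $j=1$ for $\alpha=8$ and $j=2$ for $\alpha=14$. We run the algorithm of Lemma 3.5 on this graph. We return its output $C$ if the pivots more than $j$ hops from $C$ have total weight at most $W'$.

### 2.5 All aspects combined

The initial output is $C=\emptyset$ and $\rho=0$. At the end of each block, after Refine, we find the smallest $r\in\mathcal R$ for which the clustering sub-routine returns a set $C$. We output this set with $\rho=\alpha r$.

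The bounds $K=T(m+1)$ for cell counters and $K=T(m+1)^k$ for coverage counters cover all calls made by the algorithm.

## 3 Analysis

### 3.1 Maintaining invariants

**Lemma 3.1** (Robust counting). *Suppose that the deletions and calls received by a counter depend only on its earlier answers and on randomness independent of its own. Then, with probability at least $1-\xi$, all its answers are accurate.*

*The counter tests membership in ranges only for the items of a set $S$ drawn at its creation, where*
$$\mathbf E|S|\le N\cdot\min\Big\{1,\ O\Big(\frac{1}{\eta^3s}\log^3\frac{N}{\eta\xi}\,\log\frac{K|\mathcal Q|N}{\eta\xi}\Big)\Big\}.$$
*If $K'$ distinct ranges are queried, it tests each item of $S$ once against each of them. Its other work takes $O(L)$ time per call and $O(L(K'+1)(|S|+1))$ additional time in total.*

For the proof, see Appendix A.

**Lemma 3.2** (The invariants hold). *With probability at least $1-\delta$, the algorithm never halts and the invariants hold throughout.*

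*Proof.* There are at most $T|\mathcal R|$ pairs, each with at most $J+5$ counters and $J+3$ rounds. The ranges of a counter are fixed before its samples are drawn. Its randomness affects the adversary and the decisions of the algorithm only through its answers. By Lemma 3.1, each counter therefore fails with probability at most $\xi$.

Consider a round, and let $Y$ be the live residual at its start. Condition on the past. Suppose that $p\in Y$ has more than $\eta u/k$ items of $Y$ within distance $2r$. The probability that none of them is sampled is at most $e^{-\lambda}$. So, except with probability $Te^{-\lambda}=\xi$, every such $p$ leaves the residual. This establishes the sparse invariant, and deletions preserve it.

If $|Y|\le2u$, the round adds at most $2k\lambda/\eta$ pivots in expectation. By the Chernoff bound, it then adds more than $4k\lambda/\eta$ with probability at most $\xi$.

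The failure probabilities above sum to at most $\delta$. Assume that none of these failures occurs. A cell counter has error at most $\theta$, so (1) gives, for the live residual $Y$ and the answer in Step 1 of Refine,
$$\hat n>2\theta\ \Longrightarrow\ \hat n/3\le|Y|\le2\hat n,\qquad\qquad \hat n\le2\theta\ \Longrightarrow\ |Y|\le4\theta. \tag{2}$$
Every round thus has $1\le|Y|\le2u$ and $u\le3T$. The value of $u$ at least halves between rounds, so there are at most $\lfloor\log_2 6T\rfloor+1\le J+3$ rounds. Hence the algorithm does not halt. $\square$

### 3.2 Approximation guarantee

In this section we assume that the invariants hold. Let $P$ be the live set at the end of a block, after Refine. If $r$ is feasible for $(P,z')$, we fix $k$ clusters that witness this. An inlier is *anchored* if it lies in a group.

**Lemma 3.3** (Most items are anchored). *If $r\in\mathcal R$ is feasible for $(P,z')$, then at most $(1+11\eta)z'$ live items are not anchored inliers.*

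*Proof.* Suppose that the live residual of a batch contains $i$ inliers and $o$ outliers. If Refine stopped with $\hat n\le2\theta$, then $i\le4\theta$ by (2).

Otherwise, $u<2\hat n\le6(i+o)$. Each cluster has diameter at most $2r$, so by the sparse invariant it contains at most $\eta u/k$ items of this residual. Hence $i\le\eta u\le6\eta(i+o)$, which gives $i\le7\eta o$.

Summing over batches, the residuals contain at most $4\theta J+7\eta z'\le11\eta z'$ inliers. There are also at most $z'$ outliers. $\square$

The sub-routine adds up at most $J$ answers with error $\theta$, or at most $m$ answers with error $\eta z/m$. In both cases, the sum $\hat n$ and the true total $n$ satisfy $|\hat n-n|\le\eta n+\eta z$. Since $\eta\le1/100$,
$$n\le(1+11\eta)z'\ \Longrightarrow\ \hat n\le W\ \Longrightarrow\ n\le(1+17\eta)z'. \tag{3}$$

Call the sub-routine *sound* if every set it returns covers all but $(1+17\eta)z'$ items of $P$ within distance $\alpha r$. Call it *complete* if it returns a set whenever $r$ is feasible for $(P,z')$.

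**Lemma 3.4** (Older centers suffice). *For $\alpha=4$, the sub-routine is sound and complete.*

*Proof.* An item of $U$ at distance more than $4r$ from $C$ belongs to $R_U(C)$. Soundness follows from (3).

Now let $r$ be feasible. For each cluster $O$ with an anchored member, take the *oldest* batch that contains such a member $p$. Put the pivot $f$ of the group of $p$ into $C$. Every anchored member $p'$ of $O$ lies in the batch of $f$ or in a newer one, and
$$d(p',f)\le d(p',p)+d(p,f)\le4r.$$
So no range $R_U(C)$ contains an anchored inlier. By Lemma 3.3 and (3), this set $C$ is accepted if it is tried. $\square$

**Lemma 3.5** (From cliques to centers). *Consider a graph with at most $m$ vertices and nonnegative integer vertex weights. Suppose that some $k$ cliques cover all but weight $W'$. Then one can find at most $k$ vertices such that the vertices more than $j$ hops from them have weight at most $W'$. This takes polynomial time for $j=1$ and $O(m^2)$ time for $j=2$. The algorithms terminate within these bounds even if the cliques do not exist.*

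For the proof, see Appendix B.

**Lemma 3.6** (Polynomial-time selection). *For $\alpha\in\{8,14\}$, the sub-routine is sound and complete.*

*Proof.* If $f$ is within $j$ hops of $C$, then all of $G_f$ is within distance $(6j+2)r=\alpha r$ of $C$. For a returned set, the answers for all other cells sum to at most $W$. Soundness follows from (3).

Now let $r$ be feasible. The pivots whose groups meet one given cluster have pairwise distances at most $2r+2r+2r$, so they form a clique. The residuals contain no anchored inlier, and neither do the groups of pivots outside these $k$ cliques. By Lemma 3.3 and (3), the answers for these cells sum to at most $W$. So the cliques miss weight at most $W'$, and Lemma 3.5 applies. $\square$

### 3.3 Duration of a solution

**Lemma 3.7** (A solution lasts for one block). *If the invariants hold, the output satisfies the guarantee of Theorem 1.1 at every time $t$.*

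*Proof.* Before the first block ends, $|P^t|\le\beta-1\le z$, and the claim is immediate. Otherwise, let $t_0\le t$ be the last end of a block, so that $t-t_0\le\beta-1$.

Choose $r\in\mathcal R$ feasible for $(P^t,z)$ with $r\le(1+\eta)r^t_{\mathrm{OPT}}$. Treating the items deleted since $t_0$ as outliers shows that $r$ is feasible for $(P^{t_0},z')$. By completeness,
$$\rho\le\alpha r\le(\alpha+\epsilon)r^t_{\mathrm{OPT}}.$$
By soundness, the number of uncovered items at time $t$ is at most
$$(1+17\eta)z'+\beta-1\le(1+20\eta)z\le(1+\epsilon)z.\qquad\square$$

### 3.4 Computing update time

**Lemma 3.8** (Cost of an update). *The algorithm satisfies the bounds of Theorem 1.1 on distance evaluations and time.*

*Proof.* Say that $(U,r)$ *inspects* an item if the item lies in the set $S$ of one of its counters, or is sampled in one of its rounds. There are three cases, and in each the inspection probability is at most $\min\{1,\tilde O(k/z)\}$.

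- A cell counter has $s=\eta z/m$ and $\log(K|\mathcal Q|)=\tilde O(1)$.
- A coverage counter has $s=\eta z/J$ and $|\mathcal Q|\le(T+1)^k$, so $\log(K|\mathcal Q|)=\tilde O(k)$.
- A round has $u>2\eta z/J$.

A pair has $O(J)$ counters and rounds, and an item belongs to at most $J|\mathcal R|$ pairs. Hence the expected number of inspections per update is $\tilde O(k/(k+z))$.

Every distance we need joins an item inspected by some pair $(U,r)$ to a pivot for $r$ in $U$ or an older batch. This includes distances between pivots, because pivots are inspected items. While $U$ exists, these pivot lists only grow, and together they have at most $m$ entries. We store every evaluated distance. Each inspection then costs at most $m=\tilde O(k)$ evaluations, which gives $\tilde O(k^2/(k+z))$ per update.

We turn to the time. A batch is an interval of the item array, so merging batches moves no items. Samples are drawn by geometric skips. Each item keeps a list of the counters that sampled it, and the cost of these lists is charged to the inspections. An update itself therefore costs $O(1)$.

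By Lemma 3.1, Refine and the cell counters take $\tilde O(k)$ time per inspection and per block. The coverage counters are queried on at most $(m+1)^k$ distinct ranges each, so they take $\tilde O(k(m+1)^k)$ time per inspection and per block. Lemma 3.5 adds $\tilde O(k^{O(1)})$ per block for $\alpha=8$, and $\tilde O(k^2)$ for $\alpha=14$. There are $1/\beta=\tilde O(1/(z+1))$ blocks per update, and the stated bounds follow. $\square$

Lemmas 3.2, 3.7 and 3.8 prove Theorem 1.1. Theorem 1.2 is proved in Appendix C.

## A Missing proofs from Section 3.1

The exact counter needs no analysis, so assume $s\ge28L\tau$. There are at most $KL$ tests. For a test on the set $Y$, write
$$y=q|Y|\qquad\text{and}\qquad v=q|Y\cap D|.$$
These would be the expectations of $a$ and $h$ if $Y$ and $D$ were fixed in advance.

**Lemma A.1** (Hidden samples stay representative). *With probability at least $1-\xi/2$, every test satisfies $|h-v|\le\sigma v+\tau$.*

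*Proof.* The first step follows the privacy analyses of [20, 22]. The second is a version of the monitor argument of [2].

Fix the answer samples and all randomness outside the counter. Let $x\in\{0,1\}^{U\times\{1,\dots,L\}}$ be the indicator vector of the hidden samples, and let $\omega$ be the sequence of test outcomes. Test $j$ reads the coordinates $V_j=(Y\cap D)\times\{\ell\}$, and $h=x(V_j)$ is their sum. Both $V_j$ and $a$ are determined by the earlier outcomes. Once a test fires, its coordinates are never read again, because items never return to a level.

**Step 1: one coordinate has little influence.** Let $x$ and $x'$ differ only in coordinate $i$, and fix $\omega$. Let $o_j=e^{\gamma\phi_j}$ be the odds that test $j$ fires under $x$. Under $x'$, the odds change by a factor of at most $e^\gamma$ if $i\in V_j$, and they are unchanged otherwise.

Let $\Lambda(\omega)$ be the sum of $\ln(1+o_j)$ over the tests that read $i$ and do not fire. At most one test that reads $i$ fires, and its firing probability drops by a factor of at most $e^\gamma$. For the other tests, we use $1+e^\gamma o\le(1+o)^{e^\gamma}$. This gives
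$$\Pr\nolimits_{x'}[\omega]\ \ge\ e^{-\gamma-(e^\gamma-1)\Lambda(\omega)}\Pr\nolimits_x[\omega]. \tag{4}$$

Consider a process that starts at 1. At each test that reads $i$, it is multiplied by $0$ if the test fires, and by $1+o_j$ otherwise. Under $x$, this is a nonnegative martingale, and it reaches the value $e^{\Lambda}$. The maximal inequality gives $\Pr_x[\Lambda>B]\le e^{-B}$.

**Step 2: large deviations are unlikely.** For a set $V$ of coordinates, define
$$\psi(V)=x(V)-e^{\sigma/2}q|V|.$$
After the execution, draw a random set $V$. The option $V=V_j$ has weight $e^{\gamma\psi(V_j)}$, and one extra option $V=\emptyset$ has weight $e^{\gamma\tau}$.

For fixed $\omega$, changing one coordinate of $x$ changes each selection probability by a factor of at most $e^{2\gamma}$. Also, $3\gamma+(e^\gamma-1)B\le5\gamma B=\sigma/2$. Together with Step 1, this yields
$$\Pr\nolimits_x[i\in V]\le e^{\sigma/2}\Pr\nolimits_{x'}[i\in V]+e^{-B}. \tag{5}$$
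The coordinates of $x$ are independent, so averaging (5) gives
$$\Pr[i\in V\mid x_i=1]\le e^{\sigma/2}\Pr[i\in V]+e^{-B}.$$
Multiplying by $q$ and summing over $i$, we obtain $\mathbf E\,\psi(V)\le NLe^{-B}=\xi/24$.

For a lower bound on this expectation, condition on $x$ and $\omega$. An option with $\psi<0$ contributes at least $\psi e^{\gamma(\psi-\tau)}\ge-e^{-\gamma\tau}/\gamma$. Together, these options contribute at least $-\xi/24$.

Suppose that $\psi(V_j)\ge\tau$ for some $j$. Then the options with $\psi\ge1$ have total weight at least $e^{\gamma\tau}$. The other options have total weight at most $e^{\gamma\tau}+KLe^\gamma\le2e^{\gamma\tau}$. So $\psi(V)\ge1$ with probability at least $1/3$. It follows that
$$\tfrac13\Pr[\max\nolimits_j\psi(V_j)\ge\tau]-\xi/24\ \le\ \mathbf E\,\psi(V)\ \le\ \xi/24.$$
Thus, except with probability $\xi/4$, every test has $h\le e^{\sigma/2}v+\tau\le(1+\sigma)v+\tau$.

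For the lower tail, repeat Step 2 with $\psi(V)=e^{-\sigma/2}q|V|-x(V)$. Averaging (5) in the other direction gives $\Pr[i\in V]\le e^{\sigma/2}\Pr[i\in V\mid x_i=1]+e^{-B}$. Hence $\mathbf E\,\psi(V)\le\xi/24$ again. Except with probability $\xi/4$, every test has $h\ge(1-\sigma)v-\tau$. $\square$

An answer sample can be wrong on an individual test, since the adversary may have learned it. It suffices to control its total error on the tests that fire.

**Lemma A.2** (Answer samples are right on average). *With probability at least $1-\xi/6$, the following holds at every level. If the tests that fire there have values $(a_1,y_1),\dots,(a_c,y_c)$, then*
$$\sum_{j=1}^c|a_j-y_j|\le\sigma\sum_{j=1}^c y_j+c\tau.$$

*Proof.* Fix a level $\ell$. Whether $p\in A_\ell$ affects no test and no answer before $p$ enters $X_\ell$. We may therefore draw this bit when $p$ enters.

A *schedule* of length $c\ge1$ consists of call numbers $t_1<\dots<t_c$, ranges $R_1,\dots,R_c$, and signs $s_1,\dots,s_c\in\{-1,1\}$. Fix a schedule. Suppose that $p$ enters $X_\ell$ during call $t$, where $t=0$ for level 1. Assign $p$ to the first $j$ with $t_j\ge t$ and $p\in R_j$, if there is one, and put $\zeta_p=s_j(\mathbf 1[p\in A_\ell]-q)$.

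The assignment is known before the bit is drawn. Conditioned on the past,
$$\mathbf E\,e^{\sigma\zeta_p}\le\exp\big(q(e^{\sigma s_j}-1-\sigma s_j)\big)\le e^{q\sigma^2}.$$
So the product of $e^{\sigma\zeta_p-q\sigma^2}$ over assigned items is a supermartingale. By Markov's inequality,
$$\Pr\Big[\sum_{p\text{ assigned}}(\zeta_p-\sigma q)>c\tau\Big]\le e^{-c\sigma\tau}.$$
There are at most $(2K|\mathcal Q|)^c$ schedules of length $c$. A union bound over all levels and schedules gives failure probability at most $4KL|\mathcal Q|e^{-\sigma\tau}\le\xi/6$.

Finally, take the schedule formed by the tests that actually fire at level $\ell$, with signs such that $s_j(a_j-y_j)=|a_j-y_j|$. The items assigned to $j$ are exactly the set $Y$ of the $j$-th such test. The claim follows. $\square$

*Proof of Lemma 3.1.* Except with probability $KLe^{-\gamma\tau}\le\xi/24$, every test that fires has $\phi\ge-\tau$, and every other test has $\phi\le\tau$. Assume this and the conclusions of Lemmas A.1 and A.2. The total failure probability is less than $\xi$.

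**The levels shrink.** A test that fires satisfies
$$5\sigma a+4\tau\ \le\ |h-a|\ \le\ (\sigma y+\tau)+(y-v)+|a-y|.$$
Since $5\sigma a\ge5\sigma y-|a-y|$, we get
$$y-v\ge4\sigma y+3\tau-2|a-y|.$$
Summing over the tests that fire at level $\ell$ and applying Lemma A.2 gives $\sum_jv_j\le(1-2\sigma)\sum_jy_j$.

Let $N_\ell$ be the number of items that ever enter $X_\ell$. The sets removed from $X_\ell$ are disjoint, so $\sum_jy_j\le qN_\ell$. Moreover, $\sum_jv_j=qN_{\ell+1}$. Hence $N_{\ell+1}\le(1-2\sigma)N_\ell$, and $N_{L+1}\le Ne^{-2\sigma L}<1$. No item ever reaches level $L+1$.

**The answers are accurate.** In a call $\mathrm{Count}(R)$, each live item of $R$ moves up until it meets a test that does not fire. So the sets $Y\cap D$ of these tests partition $R\cap D$. Each of them has $|h-a|\le5\sigma a+6\tau$, and therefore
$$|a-v|\le5\sigma a+\sigma v+7\tau\le5\sigma|a-v|+6\sigma v+7\tau.$$
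As $5\sigma\le1/2$, this gives $|a-v|\le\eta v+14\tau$. Summing over the levels and dividing by $q$ proves (1), because $14L\tau/q\le s$.

**Cost.** Let $S=\bigcup_\ell(A_\ell\cup H_\ell)$. Then $\mathbf E|S|\le2LqN\le56L^2\tau N/s$, which is the stated bound.

The level of an item depends only on the test outcomes, its membership in the queried ranges, and its deletion time. So it suffices to track the levels of items in $S$. For each queried range $R$ and each level $\ell$, we keep a linked list of $S\cap R\cap X_\ell$ together with the values $a$ and $h$. An item is deleted at most once and leaves a level at most $L$ times. Each such change costs $O(K'+1)$. Apart from these changes and the creation of the lists, a test takes constant time. $\square$

## B Missing proofs from Section 3.2

*Proof of Lemma 3.5.* **Two hops.** We use the greedy rule of [12]. Repeat the following $k$ times: choose a vertex $c$ whose closed neighborhood $N[c]$ has the largest unmarked weight, and mark all vertices within two hops of $c$.

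We claim that, when $i$ choices remain, some $i$ cliques cover the unmarked vertices up to weight $W'$. This holds initially. If $N[c]$ meets one of the cliques, that whole clique becomes marked and can be dropped. Otherwise, the unmarked part of $N[c]$ lies outside all the cliques. It weighs at least as much as the unmarked part of any one clique, so marking it compensates for dropping a clique. The case $i=0$ proves correctness.

Each vertex is marked once, and its neighbors need to be marked only once. The total time is $O(m^2)$.

**One hop.** We use the round-or-cut method of [10], which builds on [9]. Let $w_p$ be the weights, and round $W'$ down to an integer. Consider the polytope of vectors $y$ with entries in $[0,1]$ that satisfy
$$\sum_pw_p(1-y_p)\le W',\qquad\qquad \sum_{p\in I}y_p\le k\quad\text{for every independent set }I.$$
It contains the indicator vector of the union of the $k$ cliques.

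Given $y$, first check the bounds on its entries and the weight constraint. Then scan the vertices by decreasing $y_p$. Each unassigned vertex $c$ becomes a *leader* and is assigned all unassigned vertices of $N[c]$. Let $\bar w_c$ be their total weight.

The leaders form an independent set $I$. If $\sum_{c\in I}y_c>k$, we have found a violated constraint. Otherwise, take the $k$ leaders with the largest $\bar w_c$, or all leaders if there are fewer. They dominate weight at least
$$\sum_{c\in I}y_c\bar w_c\ \ge\ \sum_py_pw_p\ \ge\ \sum_pw_p-W',$$
and we accept $y$.

Consider any rational polytope whose constraints have polynomial encoding length, with a polynomial-time routine that either accepts a point or returns a violated constraint. In polynomial time, the ellipsoid method finds an accepted point or proves the polytope empty [18, Chapter 6]. Applying this to the routine above completes the proof. $\square$

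## C Lower bounds and the discrete version

Both parts of Theorem 1.2 use $n$ points with independent random *labels*, drawn before the first update from a set of at most $k$ labels. Distinct points are at distance $1$ if their labels agree, and at distance $\kappa+1$ otherwise. This is a metric, and $r_{\mathrm{OPT}}\le1$ at all times. So in a correct output, the labels without a center hold at most $2z$ live points in total.

Let $Q$ be the number of distance evaluations. We bound $\mathbf EQ$ over the random labels. Averaging then gives a fixed metric with the same bound.

Suppose that every label has probability at most $1/g$, for an integer $g\ge1$. A point is *closed* until we *open* it by telling the algorithm its label. Evaluations open points in two ways.

❶ A point is opened just before the $\lceil g/2\rceil$-th evaluation that involves it. This opens at most $4Q/g$ points.

❷ If an evaluation returns $1$, both of its points are opened.

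Condition on everything the algorithm has seen, and on all labels except that of one closed point $p$. The only constraint on the label of $p$ is that it avoids fewer than $g/2$ given labels. So it follows its prior conditioned on avoiding them. In particular, each label has at most twice its prior probability.

*Proof of Theorem 1.2, Part 1.* Let $g=\lfloor k/2\rfloor$ and $\pi=64(k+z)/n\le1/48$. Following [19], use $g$ *light* labels of probability $\pi/g$ each, and $g$ other labels of probability $(1-\pi)/g$ each. Insert all $n$ points.

Any $\lceil g/2\rceil$ light labels hold at least $32(k+z)$ points in expectation. By the Chernoff bound, every such set of labels holds more than $2z$ points, except with probability $2^ge^{-4k}\le1/6$. So with probability at least $1/2$, the final output has more than $g/2$ light centers. The expected number of light centers is thus at least $g/4$.

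On the other hand, a point opened by rule ❶ is light with probability at most $2\pi$. An evaluation that involves a closed point finds a common light label with probability at most $2\pi/g$, and it then opens at most two points. A center that is still closed is light with probability at most $2\pi$. Therefore
$$\frac g4\le\frac{8\pi}{g}\mathbf EQ+\frac{4\pi}{g}\mathbf EQ+2\pi k.$$
Since $k\le3g$, the last term is at most $g/8$. Hence $\mathbf EQ\ge g^2/(96\pi)=\Omega(nk^2/(k+z))$. $\square$

*Proof of Theorem 1.2, Part 2.* Use $g=k$ equally likely labels. The adversary inserts all points and then plays up to $\nu=\lfloor n/(4k)\rfloor\ge50$ phases. In each phase it takes the current output. If this consists of $k$ live points with distinct labels, it deletes them. Otherwise it stops.

Except with probability $ke^{-n/(8k)}\le1/6$, every label starts with at least $n/(2k)$ points. Every label then keeps at least $n/(4k)>2z$ points throughout, so a correct output has one center per label. Hence all $\nu$ phases are completed with probability at least $1/2$.

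At the start of each phase we also open the centers, so the adversary's actions reveal nothing further. Suppose that some center is closed just before this. For the phase to be completed, that center must have one particular label among at least $k-\lceil k/2\rceil+1\ge2$ equally likely ones. The adversary therefore stops with probability at least $1/2$. It stops at most once, so the expected number of phases that start with a closed center is at most $2$.

Every other completed phase deletes $k$ points that were opened by evaluations. An evaluation that involves a closed point returns $1$ with probability at most $2/k$. So rules ❶ and ❷ together open at most $8\,\mathbf EQ/k$ points in expectation. We conclude that
$$\frac{8\,\mathbf EQ}{k}\ge k\Big(\frac\nu2-2\Big)\ge\frac{k\nu}{4},$$
which gives $\mathbf EQ=\Omega(nk)$. The adversary makes at most $n+k\nu\le2n$ updates. $\square$
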